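\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{question}{Question}

\newcommand{\lon}{\mskip1mu{:}\mskip1mu}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{A conditional information inequality over bounded alphabets:
\\ the size of its Lagrange multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaced and Romashchenko used lines and parabolas over large finite fields to show
that a certain implication, with six hypotheses on random variables $A,B,C,D$,
has no Lagrange multiplier. We prove that it has one as soon as $A$ takes at
most $N$ values, and that the best multiplier is then $N+O(1)$. None of the six
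hypotheses can be omitted. If a natural seventh hypothesis is added, the best
multiplier has order $\sqrt N$, and lines and monic parabolas attain this order.
\end{abstract}

\section{Introduction}

For jointly distributed random variables $A,B,C,D$ with finitely many values, put
$$
\Delta = I(A\lon B|C)+I(A\lon B|D)+H(C|AB)+I(C\lon D|A)+I(C\lon D|B)+I(A\lon B),
$$
where $H$ is Shannon entropy and $I$ is mutual information. The implication
$\Delta=0\Rightarrow I(C\lon D)=0$ is a special case of conditional inequalities
from~\cite{ZY97,KR11}. Kaced and Romashchenko~\cite{KR12} proved that it has no
Lagrange multiplier: for every $\kappa$, the inequality
\begin{equation*}
I(C\lon D)\le\kappa\,\Delta \tag{$*$}
\end{equation*}
fails for some quadruple. In their example $C$ is a line and $D$ is a parabola
over $\mathbb F_q$, and $A,B$ are the two points where they meet. The ratio
$I(C\lon D)/\Delta$ has order $q$, and $A$ takes $q^2$ values. So the alphabets
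grow with $\kappa$, whereas binary variables suffice for the related
counterexamples in~\cite{KR11}.

\begin{question}
Are large alphabets necessary? If they are, what is the least $\kappa$ such that
$(*)$ holds whenever $A$ takes at most $N$ values?
\end{question}

The algebraic example gives a lower bound of order $\sqrt N$. We know of no
earlier upper bound, even for four binary variables. Compactness does not
provide one, since both sides of $(*)$ may tend to zero. We determine the answer
up to an additive constant.

\begin{theo}\label{main}
\textup{(a)} There is an absolute constant $K>0$ such that, if at least one of
$A,B,C$ takes at most $N$ values, then
$$
I(C\lon D)\le I(C\lon D|A)+I(C\lon D|B)
 +(N+K)\bigl[I(A\lon B)+I(A\lon B|C)+I(A\lon B|D)+H(C|AB)\bigr].
$$
In particular, $(*)$ then holds with $\kappa=N+K$.

\textup{(b)} If $N\ge4$ and $\kappa<N-3$, then $(*)$ fails for some $A,B,C,D$
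taking $N$, $2N-3$, $2N-1$ and $2$ values respectively.
\end{theo}

Thus the answer is $N+O(1)$. Part~(b) also shows that bounding the alphabet of
$D$ alone does not help. The only asymmetry between $C$ and $D$ in $\Delta$ is
the absence of the term $H(D|AB)$. Once this term is added, the algebraic
example becomes optimal up to a constant factor.

\begin{theo}\label{sym}
If $A$ or $B$ takes at most $N$ values, then
$$
I(C\lon D)\le O(\sqrt N)\cdot\bigl[\Delta+H(D|AB)\bigr].
$$
The order $\sqrt N$ cannot be improved, even if all four variables take at most
$N$ values.
\end{theo}

Finally, the list of terms in $\Delta$ is minimal. This applies also to
$I(A\lon B|D)$, which is redundant in the exact implication and was included
in~\cite{KR12} only to strengthen the negative result.

\begin{theo}\label{minimal}
If any one of the six terms is deleted from $\Delta$, then for every $\kappa$
inequality $(*)$ fails for some variables taking at most seven values each.
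\end{theo}

\section{Examples}

Logarithms are natural, and $p(a)$, $p(a|c)$, etc.\ denote marginal and
conditional probabilities. We use the standard bounds for the Kullback--Leibler
divergence,
\begin{equation}\label{kl}
\sum\bigl(\sqrt P-\sqrt Q\,\bigr)^2\le\KL(P\|Q)\le\sum(P-Q)^2/Q,
\end{equation}
and two further facts. First, if $s(a,b,t)=f(a,t)g(b,t)$ with $f,g\ge0$, and $s$
is positive on the support of $(A,B,T)$, then
\begin{equation}\label{var}
I(A\lon B|T)\le\E\ln\frac{p(A,B,T)}{s(A,B,T)}+\ln\sum_{a,b,t}s(a,b,t).
\end{equation}
Indeed, the right-hand side is the divergence of $p$ from the normalization of
$s$. By the chain rule it equals $I(A\lon B|T)$ plus the divergences for $T$,
for $A$ given $T$, and for $B$ given $T$. In particular, if the law of $(A,B)$
is a product law conditioned on avoiding a set of probability $\tau$, then
$I(A\lon B)\le-\ln(1-\tau)$.

Second, if the events $C=c$ and $D=1$ are incompatible, then
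\begin{equation}\label{hole}
I(C\lon D)\ge\Pr[D=1]\cdot\ln\frac1{1-\Pr[C=c]}\ge\Pr[D=1]\cdot\Pr[C=c].
\end{equation}

\subsection*{Overlapping rectangles: proof of Theorem~\ref{main}(b)}

Let $M=N-3$. The values of $A$ are the rows $0,1,\dots,M,\alpha,\beta$ of a
table, and the values of $B$ are its columns
$u_0,\dots,u_M,v_1,\dots,v_M,z,\omega$. Consider the rectangles
$$
\begin{array}{ll}
S_0=\{0,\alpha,\beta\}\times\{u_0,\omega\},\qquad&
S_i=\{i,\beta\}\times\{u_i,v_i,\omega\}\quad(1\le i\le M),\\[2pt]
T=\{0,\alpha\}\times\{u_1,\dots,u_M\},&
W=\{\alpha,\beta\}\times\{z\},\\[2pt]
L=\{\alpha\}\times\{v_1,\dots,v_M\},&
R_i=\text{the remaining cells of row }i\quad(0\le i\le M).
\end{array}
$$
These $2M+5$ rectangles cover every cell exactly once, except for the
\emph{corner} $(\beta,\omega)$, which is covered $M+1$ times. The pair $(A,B)$
will never fall in the corner, and $C$ is the rectangle containing $(A,B)$.

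Take a small $y>0$, and put $x=y^2$ and $r=\frac1{2(M+1)}$. Define two
distributions on the rows and two on the columns (here $1\le i\le M$):
$$
\begin{array}{c|ccc}
 &\text{each of }0,\dots,M&\alpha&\beta\\ \hline
\mu_0&(1-x)/(M+1)&x&0\\
\mu_1&(1-x)/(M+1)&0&x
\end{array}
\qquad\quad
\begin{array}{c|ccccc}
 &u_0&u_i&v_i&z&\omega\\ \hline
\nu_0&r+y&r&y&1/2-(M+1)y&0\\
\nu_1&r&r&0&1/2-y&y
\end{array}
$$
Now take a small $\delta>0$, put $\rho=\delta^{2/3}$, and let
$$
\Pi=\bigl((1-\rho)\mu_0+\rho\,\mathbf 1_\beta\bigr)\times
    \bigl((1-\rho)\nu_0+\rho\,\mathbf 1_\omega\bigr),
$$
where $\mathbf 1_\beta$ and $\mathbf 1_\omega$ are point masses. The quadruple
is generated as follows:
\begin{itemize}
\item with probability $1-\delta$, let $D=0$ and draw $(A,B)$ from the law
$P_0$, which is $\Pi$ conditioned on avoiding the corner;
\item with probability $\delta$, let $D=1$ and draw $(A,B)$ from the law $P_1$,
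which is $\mu_1\times\nu_1$ conditioned on avoiding the corner.
\end{itemize}
Clearly $H(C|AB)=0$. We estimate the other terms as $\delta\to0$, with $M$ and
$y$ fixed.

\medskip\noindent\emph{The terms $I(A\lon B)$ and $I(A\lon B|C)$.}
Let $P$ be the law of $(A,B)$. Outside the corner, $|P-\Pi|=O(\delta)$ and
$\Pi=\Omega(\rho)$. In the corner, $P=0$ and $\Pi=\rho^2$. By~\eqref{kl},
$$
\KL(P\|\Pi)\le\rho^2+O(\delta^2/\rho)=o(\delta).
$$
Apply~\eqref{var} with $s=\Pi$, and then with
$s(a,b,c)=\Pi(a,b)\,\mathbf 1[(a,b)\in c]$, whose sum is $1+M\rho^2$. This shows
that both terms are $o(\delta)$.

\medskip\noindent\emph{The term $I(A\lon B|D)$.}
Both $P_0$ and $P_1$ are conditioned product laws, so
$$
I(A\lon B|D)\le-\ln(1-\rho^2)-\delta\ln(1-xy)=-\delta\ln(1-xy)+o(\delta).
$$

\medskip\noindent\emph{The term $I(C\lon D|A)$.}
We have
$$
I(C\lon D|A)\le\E\ln\frac{p(C|A,D)}{P_0(C|A)}
=\delta\sum_aP_1(a)\,\KL\bigl(P_1(C|a)\,\|\,P_0(C|a)\bigr).
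$$
As $\delta\to0$, the law $P_0(C|a)$ tends to the law of the rectangle containing
$(a,b)$ for $b\sim\nu_0$. If $a\in\{0,\dots,M\}$, this limit equals $P_1(C|a)$,
because the column sets of $S_i$ and $T$, and hence those of $R_i$, have the
same measure under $\nu_0$ and $\nu_1$. Row $\alpha$ does not occur under $P_1$.
For $a=\beta$ both laws are supported on $S_0,\dots,S_M,W$ and are within
$O_M(y)$ of $(r,\dots,r,\frac12)$, so their divergence is $O_M(y^2)$
by~\eqref{kl}. Since $P_1(\beta)\le x$, we get
$I(C\lon D|A)\le\delta\cdot O_M(xy^2)+o(\delta)$.

\medskip\noindent\emph{The term $I(C\lon D|B)$.}
In the same way we compare $P_1(C|b)$ with the law of the rectangle containing
$(a,b)$ for $a\sim\mu_0$. The columns $v_i$ do not occur under $P_1$. For $b=z$
the two laws coincide. In each of the columns $u_0,\dots,u_M,\omega$, every
rectangle that meets the column does so in at least one of the rows $0,\dots,M$.
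So both laws give it probability at least $(1-x)/(M+1)$. The two laws differ by
$O(x)$, and~\eqref{kl} gives $I(C\lon D|B)\le\delta\cdot O_M(x^2)+o(\delta)$.

\medskip\noindent\emph{The term $I(C\lon D)$.}
The value $C=L$ is incompatible with $D=1$, and its probability tends to $Mxy$.
By~\eqref{hole}, $I(C\lon D)\ge\delta Mxy-o(\delta)$.

\medskip
Recalling that $x=y^2$, we obtain
\begin{equation}\label{ratio}
\limsup_{\delta\to0}\frac{\Delta}{\delta}\le y^3+O_M(y^4),\qquad
\liminf_{\delta\to0}\frac{I(C\lon D)}{\delta}\ge My^3 .
\end{equation}
If $\kappa<M$, then $(*)$ fails once $y$, and then $\delta$, are small
enough.\qed

\paragraph{Informal explanations:}
The event $D=1$ makes the rectangle $L$, of measure $Mxy$, disappear. Within any
one row or column that can occur with $D=1$, the distribution of $C$ hardly
changes. The lost measure is made up by counting the corner $M$ extra times,
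while the cost of deleting the corner, about $xy$, is paid only once. The masses
$\rho$ prevent row $\beta$ and column $\omega$ from revealing $D$.

\subsection*{Monic parabolas: the lower bound in Theorem~\ref{sym}}

This is the example of~\cite{KR12} with the leading coefficient fixed. Let $A,B$
be a uniformly random pair of points of $\mathbb F_q^2$ with different
abscissas. Let $C$ be the line and $D$ the monic parabola through them. Each
variable is uniform on $q^2$ values, and $H(C|AB)=H(D|AB)=0$.

Each of the five other terms of $\Delta$ concerns a pair which, given the
condition, has uniform marginals and is uniform on a fraction $\frac{q-1}q$ of
the product of their supports. So each of these terms equals $\ln\frac q{q-1}$.
The pair $(C,D)$ is uniform on the pairs whose difference has two distinct
roots, and these form a fraction $\frac{q-1}{2q}$ of all pairs. Hence
$$
I(C\lon D)>\ln2,\qquad\Delta+H(D|AB)\le\frac5{q-1}.
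$$
For $N\ge4$ it remains to take a power of two $q$ with $\sqrt N/2<q\le\sqrt N$.
\qed

\subsection*{Small alphabets: proof of Theorem~\ref{minimal}}

\begin{itemize}
\item \emph{Without $I(A\lon B)$.} Let $A=B=C=D$ be a fair bit.

\item \emph{Without $I(C\lon D|A)$.} Let $A$ be constant and let $B=C=D$ be a
fair bit. The case of $I(C\lon D|B)$ is symmetric.

\item \emph{Without $I(A\lon B|D)$.} Take the rectangle example with $M=1$. Its
alphabets have sizes $4,5,7,2$. The deleted term is the source of the summand
$y^3$ in the first bound of~\eqref{ratio}, so only $O(y^4)$ remains there.

\item \emph{Without $I(A\lon B|C)$.} Let $D=1$ with a small probability $t$, and
$D=0$ otherwise. If $D=1$, let $A=B=1$. If $D=0$, let $A,B$ be independent fair
bits. Put $C=\max(A,B)$. Then $I(A\lon B)=O(t^2)$ by~\eqref{kl} and~\eqref{var},
and the other four terms vanish. By~\eqref{hole}, $I(C\lon D)\ge t(1-t)/4$.

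\item \emph{Without $H(C|AB)$.} Let $ABCD$ equal $0000$, $0010$, $0001$, $1011$,
$0111$ with probabilities proportional to $1,t,t,t^2,t^2$, where $t\to0$. Then
$I(C\lon D|A)=I(C\lon D|B)=0$. The bound for conditioned product laws gives
$I(A\lon B)=O(t^4)$ and $I(A\lon B|C)=I(A\lon B|D)=O(t^3)$. On the other hand,
$\Pr[C=D=1]\sim2t^2$ and $\Pr[C=1]\Pr[D=1]\sim t^2$, so
$I(C\lon D)=\Omega(t^2)$ by~\eqref{kl}.\qed
\end{itemize}

\section{Upper bounds}

In this section all constants in $O(\cdot)$ are absolute. The letters $a,b,c,d$
range over values of positive probability, and a probability conditioned on a
null event is taken to be $0$. We write $t_+=\max(t,0)$, and $\E[\xi;G]$ for the
expectation of $\xi$ times the indicator of $G$.

Expanding both sides into entropies, one checks that
$$
I(C\lon D)+I(C\lon D|AB)+I(A\lon B|C)+I(A\lon B|D)
=I(C\lon D|A)+I(C\lon D|B)+I(A\lon B)+I(A\lon B|CD).
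$$
Therefore
\begin{equation}\label{shannon}
I(C\lon D)\le I(C\lon D|A)+I(C\lon D|B)+I(A\lon B)+I(A\lon B|CD),
\end{equation}
and it suffices to bound $I(A\lon B|CD)$. Put
$$
\eps=I(A\lon B)+I(A\lon B|C)+H(C|AB),\qquad\pi(a,b)=p(a)p(b),
$$
$$
\tilde p(a,b,c)=p(c)p(a|c)p(b|c),\qquad
w_c(a,b)=\frac{\tilde p(a,b,c)}{\pi(a,b)},\qquad w=\sum_cw_c .
$$
Define $\eps'$ and $w'$ in the same way, with $D$ in place of $C$. We write
$\E_\pi$ for the average over $(a,b)\sim\pi$, so that $\E_\pi w=\E_\pi w'=1$.

If $\eps=0$, the functions $w_c$ are the indicators of a partition into
rectangles. The next lemma is an approximate version of this fact. Its errors
are linear in $\eps$ and do not depend on the alphabets.

\begin{lemma}\label{rect}
There are a random variable $J$, determined by $(A,B,C)$, and functions
$F_{cj}(a,b)$, each the product of a non-negative function of $a$ and a
non-negative function of $b$, such that, with $F_c=\sum_jF_{cj}$,
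\begin{itemize}
\item[\textup{(i)}] $F_c\le\min(1,e^2w_c)$ for every $c$;
\item[\textup{(ii)}] $H(J|C)=O(\eps)$ and $\E\ln\bigl(1/F_{CJ}(A,B)\bigr)=O(\eps)$;
\item[\textup{(iii)}] $\E_\pi\bigl(\sum_cF_c-1\bigr)_+=O(\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
For distributions $P,Q$ with $\KL(P\|Q)<\infty$, for $\ell=\ln(P/Q)$, and for any
event $G$,
\begin{equation}\label{tail}
\E_P\bigl[|\ell|;\,|\ell|\ge\tfrac16\bigr]\le13\,\KL(P\|Q),\qquad
Q(G)\le2P(G)+2\,\KL(P\|Q).
\end{equation}
For the first bound, note that $\KL(P\|Q)\ge\E_P[\ell+e^{-\ell}-1]$. The convex
function $t+e^{-t}-1$ is non-negative, and it is at least $|t|/13$ when
$|t|\ge1/6$. The second bound follows from $Q\le2P+2(\sqrt P-\sqrt Q)^2$
and~\eqref{kl}.

\medskip\noindent\emph{Step 1: $w_C(A,B)$ is usually close to $1$.}
Let $Z=\ln w_C(A,B)$. Then
$$
Z=\ln p(C|A,B)+\ln\frac{p(A,B)}{\pi(A,B)}-\ln\frac{p(A,B,C)}{\tilde p(A,B,C)} .
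$$
If $|Z|\ge1/2$, one of the three terms has absolute value at least
$|Z|/3\ge1/6$. The first term has mean absolute value $H(C|AB)$. To the other
two we apply~\eqref{tail}; the divergences are $I(A\lon B)$ and $I(A\lon B|C)$.
Hence
\begin{equation}\label{Z}
\E\bigl[|Z|;\,|Z|\ge\tfrac12\bigr]\le39\,\eps .
\end{equation}
So the set $\mathcal E=\{(a,b,c):|\ln w_c(a,b)|\ge1/2\}$ has
$p(\mathcal E)=O(\eps)$. By~\eqref{tail}, also $\tilde p(\mathcal E)=O(\eps)$.

\medskip\noindent\emph{Step 2: so are its two factors.}
Under $\tilde p$ the first two coordinates are independent given the third. By
averaging, for each $c$ there is a $b_c$ with $p(b_c|c)>0$ and
$$
\Pr\bigl[(A,b_c,c)\in\mathcal E\bigm|C=c\bigr]\le\tilde p(\mathcal E|c).
$$
Write $w_c(a,b)=f_c(a)g_c(b)$, where $f_c(a)=w_c(a,b_c)$ and
$g_c(b)=p(c|b)/p(c|b_c)$. Put $U=\ln f_C(A)$ and $V=-\ln g_C(B)$. Then $U-V=Z$
and $\Pr[|U|\ge1/2]\le\tilde p(\mathcal E)$. Thus the event
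$$
G=\{|U|\ge\tfrac12\text{ or }|Z|\ge\tfrac12\}
$$
has probability $O(\eps)$. Let $X$ and $Y$ be the integers obtained by rounding
$U$ and $V$ towards zero. Outside $G$ we have $X=Y=0$, and always
$|X-Y|\le|Z|+2$. Together with~\eqref{Z} this gives
\begin{equation}\label{XY}
\Pr[X\ne0]+\Pr[Y\ne0]+\E|X-Y|=O(\eps).
\end{equation}

\medskip\noindent\emph{Step 3: the variable $J$.}
Let $J$ be the median of $0,X,Y$. It lies between any two of these three
numbers. If $X=0$, then $J=0$. Otherwise $J$ is determined by $X$ and the integer
$|X-J|\le|X-Y|$. A random non-negative integer $n$ has entropy at most $1+\E n$,
by comparison with the distribution $2^{-n-1}$. Therefore
$$
H(J|X)\le\E\bigl[1+|X-Y|;\,X\ne0\bigr]=O(\eps),
$$
and likewise $H(J|Y)=O(\eps)$. Now $X$ is a function of $(A,C)$ and $Y$ is a
function of $(B,C)$. A standard Shannon-type inequality gives
$$
H(J|C)\le H(J|AC)+H(J|BC)+I(A\lon B|C)=O(\eps).
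$$

\medskip\noindent\emph{Step 4: the functions $F_{cj}$.}
Define
$$
F_{cj}(a,b)=p(j|c)\cdot\min\bigl(1,e^{1-j}f_c(a)\bigr)\cdot
\min\bigl(1,e^{1+j}g_c(b)\bigr).
$$
The product of the two minima is at most $\min(1,e^2w_c)$, which proves (i).
Next,
$$
\ln\frac{p(J|C)}{F_{CJ}(A,B)}=(J-1-U)_++(V-1-J)_+\le|J-X|+|Y-J|=|X-Y|,
$$
so (ii) follows from~\eqref{XY} and Step~3.

For (iii), let $\hat c(a,b)$ be a value of $c$ maximizing $p(c|a,b)$. Then
$\Pr[C\ne\hat c(A,B)]\le H(C|AB)$. By (i),
$(\sum_cF_c-1)_+\le e^2\sum_{c\ne\hat c}w_c$. The $\pi$-average of the
right-hand side is $e^2\,\tilde p\{c\ne\hat c(a,b)\}$, which is at most
$2e^2\eps$ by~\eqref{tail}.
\end{proof}

\paragraph{Informal explanations:}
A value of $C$ may conceal several rectangles of very different shapes. The
variable $J$ records the shape on a logarithmic scale. Rounding towards zero
makes $J$ ignore the fluctuations of order $\sqrt\eps$, and this keeps the
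errors linear in $\eps$.

\medskip
The second lemma is what makes the coefficient of $N$ equal to $1$.

\begin{lemma}\label{three}
The function $\Phi=1+w+w'-3(ww')^{1/3}$ is non-negative, and
$$
\E_\pi\Phi\le I(A\lon B)+I(A\lon B|C)+I(A\lon B|D).
$$
Moreover, if $0\le\psi\le\min(N,e^2w)$, then $w'\psi\le(N+8e^2)\Phi+2\psi$.
\end{lemma}

\begin{proof}
The AM--GM inequality gives $\Phi\ge0$. Let $\sigma=\E_\pi(ww')^{1/3}$ and let
$P$ be the law of $(A,B)$. By Jensen's inequality,
$$
\E_\pi\Phi=3(1-\sigma)\le-3\ln\sigma\le\KL(P\|\pi)+\KL(P\|\pi w)+\KL(P\|\pi w').
$$
The first divergence is $I(A\lon B)$. Since $\pi w$ is a marginal of $\tilde p$,
the second is at most $I(A\lon B|C)$. Similarly the third is at most
$I(A\lon B|D)$.

Applying AM--GM to the triples $(w,\,w'/2,\,2)$ and $(w/2,\,w/2,\,4w'/w)$, we get
$$
w'\le2\Phi+2,\qquad w'\le\Phi+4w'/w\quad(\text{if }w>0).
$$
If $\psi\le4e^2$, the first bound gives $w'\psi\le8e^2\Phi+2\psi$. If
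$\psi>4e^2$, then $w>0$, and the second bound followed by the first gives
\[
w'\psi\le N\Phi+4e^2w'\le(N+8e^2)\Phi+8e^2\le(N+8e^2)\Phi+2\psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(a)}]
The statement is symmetric in $A$ and $B$, so we may assume that $A$ or $C$
takes at most $N$ values. Let $\gamma_c(b)=\max_ap(c|a,b)$. Then
$\gamma_c(b)\le1$ and $\gamma_c(b)\le\sum_ap(c|a,b)$, so in both cases
$\sum_c\gamma_c(b)\le N$. Also $\E\ln(1/\gamma_C(B))\le H(C|AB)$.

Take $J$ and $F_{cj}$ from Lemma~\ref{rect}, and apply~\eqref{var} with
$T=(C,D,J)$ and
$$
s(a,b,c,d,j)=p(d)p(a|d)p(b|d)\,F_{cj}(a,b)\,\gamma_c(b).
$$
The sum of $s$ is $\E_\pi[w'm]$, where $m=\sum_cF_c\gamma_c$. Using
$p(a,b,c,d,j)\le p(a,b,d)$ and property (ii), we get
$$
I(A\lon B|CD)\le H(J|C)+I(A\lon B|CDJ)\le I(A\lon B|D)+O(\eps)+\ln\E_\pi[w'm].
$$
Let $\psi=(m-1)_+$. By (i) we have $\psi\le\min(N,e^2w)$, and by (iii) we have
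$\E_\pi\psi=O(\eps)$. Since $\E_\pi w'=1$, Lemma~\ref{three} gives
$$
\ln\E_\pi[w'm]\le\E_\pi[w'\psi]
\le(N+8e^2)\bigl[I(A\lon B)+I(A\lon B|C)+I(A\lon B|D)\bigr]+O(\eps).
$$
Altogether,
\begin{equation}\label{core}
I(A\lon B|CD)\le\bigl(N+O(1)\bigr)
\bigl[I(A\lon B)+I(A\lon B|C)+I(A\lon B|D)\bigr]+O\bigl(H(C|AB)\bigr).
\end{equation}
Substituting this in~\eqref{shannon} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{sym}]
By symmetry, assume that $A$ takes at most $N$ values. Apply Lemma~\ref{rect} to
$C$ and to $D$, obtaining $J,F_{cj}$ and $J',F'_{dk}$. Let
$\gamma_{cd}(b)=\max_ap(c,d|a,b)$. As above, $\sum_{c,d}\gamma_{cd}(b)\le N$ and
$\E\ln(1/\gamma_{CD}(B))\le H(CD|AB)\le\eps+\eps'$.

Apply~\eqref{var} with $T=(C,D,J,J')$ and $s=\pi F_{cj}F'_{dk}\gamma_{cd}$. Since
$p(a,b,t)\le p(a,b)$, property (ii) gives
$$
I(A\lon B|CD)\le H(J|C)+H(J'|D)+I(A\lon B|T)\le O(\eps+\eps')+\ln\E_\pi m,
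$$
where now $m=\sum_{c,d}F_cF'_d\gamma_{cd}$. Put $\psi=(\sum_cF_c-1)_+$ and
$\psi'=(\sum_dF'_d-1)_+$. Then $m\le N$ and $m\le(1+\psi)(1+\psi')$, so
$$
m-1\le\psi+\psi'+\min(N,\psi\psi')\le\psi+\psi'+\sqrt{N\psi\psi'}
\le\bigl(1+\tfrac12\sqrt N\bigr)(\psi+\psi').
$$
By (iii), $\ln\E_\pi m\le\E_\pi(m-1)\le O(\sqrt N)(\eps+\eps')$. It remains to
use~\eqref{shannon} and $\eps+\eps'\le2[\Delta+H(D|AB)]$.
\end{proof}

\section{Historical comments and motivation}

Conditional inequalities of non-Shannon type go back to Zhang and
Yeung~\cite{ZY97}. Kaced and Romashchenko showed in~\cite{KR11} that several of
them admit no Lagrange multipliers, and in~\cite{KR13} that two of them fail for
limits of entropy vectors. Inequality $(*)$ and the example with lines and
parabolas are from~\cite{KR12}.

Most other counterexamples in this area are families of binary distributions;
see~\cite{KR11,KR13,Studeny}. The last two examples in the proof of
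Theorem~\ref{minimal} are of this familiar kind. Boege~\cite{Boege} singled out
the algebraic example as an exception, and suggested that some false information
inequalities cannot be refuted by binary variables. Theorem~\ref{main} provides
such an inequality for every alphabet size, and locates the size of the alphabet
of $A$ at which it starts to fail up to an additive constant. In geometric
terms, let $\Gamma(N)$ be the closed convex cone spanned by the entropy vectors
of quadruples in which $A$ takes at most $N$ values. Then
$\Gamma(N)\ne\Gamma(N')$ whenever $N'>N+K+3$, because $(*)$ with $\kappa=N+K$
holds on the first cone and fails on the second.

Approximate versions of conditional Ingleton inequalities were studied by Matveev
and Romashchenko~\cite{MR} and by Csirmaz~\cite{Csirmaz}. Their bounds do not
depend on the alphabets. They concern other hypotheses, under which the
conclusion remains true for limits of entropy vectors, and a relative error
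$\eps$ in the hypotheses gives a relative error of order $\sqrt\eps$ or
$\eps\log(1/\eps)$ in the conclusion. In Theorems~\ref{main} and~\ref{sym} the
error is linear, and the price is a dependence on one alphabet.

Our upper bounds build on earlier ideas. Comparing the given distribution with an
auxiliary product of marginals is the method of~\cite{ZY97}. Kaced, Romashchenko
and Vereshchagin~\cite{KRV} showed that the hypotheses $I(A\lon B|C)=H(C|AB)=0$
can be replaced by disjointness of the rectangles attached to the values of $C$.
Romashchenko and Zimand~\cite{RZ} allowed the rectangles to overlap, at an
additive cost logarithmic in the multiplicity of the cover. Lemmas~\ref{rect}
and~\ref{three} add two things: a weighted cover built from approximate entropic
hypotheses alone, and a bound on the cost of its overlaps that is linear in
those hypotheses. The result is~\eqref{core}, and the rectangle example shows
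that its coefficient of $N$ cannot be lowered.

We have not tried to optimize $K$. If all four variables are required to take at
most $N$ values, Theorem~\ref{main} places the best multiplier in $(*)$ between
$N/2-3$ and $N+K$. We do not know the leading constant in that case.

\end{document}
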